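# Box-constrained vector optimization: hidden scalarization and cycles in steepest descent methods with dynamic weights

Claude

*Autonomous unpublished manuscript*

**Summary.** In the descent method of Miglierina, Molho and Recchioni the weights of the objectives follow a gradient iteration of their own, in a variable metric on the simplex. We ask for which metrics a method of this kind approaches the critical points, and for which it really avoids an "a priori" scalarization. For the continuous-time method, $C^2$ objectives and smooth metrics that treat all objectives alike, an explicit integrability condition separates exactly three cases. In the first, which contains the original method, the trajectories are gradient trajectories of a scalarization fixed at the start. In the second, all limit points are critical although no such scalarization exists. In the third, some nonconvex polynomial problems have attracting cycles of noncritical points. With three or more objectives the softmax parametrization of the weights belongs to the third case. Fast weights do not cure it: on one smooth problem with three objectives it fails from an open set of starting points for every sufficiently large speed of the weights. The failures persist in the discrete method with small steps.

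**Keywords:** Multi-objective optimization, dynamical systems, scalarization, Hessian metrics, limit cycles.

## 1 Introduction

Let $B=\{x\in\mathbf R^n\mid l\le x\le u\}$, with $l<u$ and inequalities understood componentwise. Let $F=(F_1,\dots,F_s)^T$, $s\ge2$, be of class $C^2$ on an open set containing $B$. We consider the problem

$$\min_{x\in B}F(x).\tag{1}$$

We denote by $J(x)$ the Jacobian matrix of $F$ and by $D(x)$ the diagonal matrix with entries $(x_i-l_i)(u_i-x_i)$, and we put $M=JD^2J^T$. Let $e=(1,\dots,1)^T\in\mathbf R^s$ and $b=e/s$. Let $\Sigma$ and $\Sigma_0$ be the hyperplanes $e^T\lambda=1$ and $e^T\lambda=0$, and let $P$ be the orthogonal projection onto $\Sigma_0$. Finally, let $\Delta=\{\lambda\in\Sigma\mid\lambda\ge0\}$, with relative interior $\Delta^\circ$.

As in [10], the set $K_{F,B}$ of *critical points* is the zero set of the continuous function

$$s_{F,B}(x)=\min_{\lambda\in\Delta}\|D(x)J(x)^T\lambda\|.\tag{2}$$

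It contains all locally Pareto optimal points.

The steepest descent methods of [6] and [10, Section 2] solve a problem of type (2) at every point. Algorithm A of [10] instead takes one step in $x$ and one step in $\lambda$. The second is a gradient step for $\frac12\lambda^TM\lambda$, scaled by the matrix $S(\lambda)=\operatorname{diag}(\lambda)-\lambda\lambda^T$. We study the role of this scaling.

**Definition 1.** *A geometry is a $C^\infty$ map $G$ from $\Delta^\circ$ to the symmetric positive semidefinite $s\times s$ matrices, such that $\ker G(\lambda)=\mathbf Re$ and $|G_{ij}(\lambda)|\le C\lambda_i$ for some constant $C$. It is symmetric if $G(\Pi\lambda)=\Pi G(\lambda)\Pi^T$ for every permutation matrix $\Pi$.*

The pseudoinverse $g(\lambda)$ of $G(\lambda)$ is a Riemannian metric on $\Delta^\circ$, and $gG=Gg=P$. A geometry and a speed $\gamma>0$ define the system

$$\dot x=-D(x)^2J(x)^T\lambda,\qquad \dot\lambda=-\gamma\,G(\lambda)M(x)\lambda .\tag{3}$$

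Its trajectories from $\operatorname{int}B\times\Delta^\circ$ remain in that set for all times. Algorithm A is the Euler scheme of (3) with $G=S$, initial weights $b$, and $\gamma$ equal to the step size. Writing $\lambda_i=e^{\xi_i}/\sum_je^{\xi_j}$ and taking gradient steps in $\xi$ gives the *softmax geometry* $G=S^2$. This parametrization is used in the multitask learning method FAMO [9].

**Definition 2.** *A point $a\in\Sigma$ is an anchor of $G$ if the differential form $\omega_a=(\lambda-a)^Tg(\lambda)\,d\lambda$ is exact on $\Delta^\circ$.*

Since $\Delta^\circ$ is convex, it suffices to check that $\omega_a$ is closed. We prove the following results.

- System (3) is an "a priori" scalarization in disguise if and only if every point of $\Sigma$ is an anchor (Theorem 1).
- It is free of cycles on all problems if and only if at least one anchor exists (Theorem 2).
- A symmetric geometry has as its set of anchors $\Sigma$, $\{b\}$ or $\emptyset$. In the first two cases all limit points are critical. In the last there are polynomial problems with attracting cycles of noncritical points (Theorem 3). All three cases occur when $s\ge3$.
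- For the softmax geometry with $s=3$, a single smooth problem defeats all sufficiently large $\gamma$ (Theorem 5).

Methods that take one step in the weights per iteration are now called single-loop methods. Their convergence is known for particular updates, such as projected Euclidean steps [4], [12] and entropic steps [3]. The device of comparing the current weights with a fixed weight vector, which we use for the sufficiency statements, comes from this literature. For the softmax update, [9] derives the continuous limit and discusses its stationary points, without proving convergence. We know of no earlier necessary and sufficient condition on the update, and of no earlier example of cycling.

Some of our tools have precedents. Alvarez, Bolte and Brahic [1] characterized Hessian metrics by the property that all the fields $\lambda-a$ are gradients, which in our terms says that every point is an anchor. Barakat et al. [2] gave a non-Hessian metric for which online gradient descent has linear regret. Theorem 2 shows that in our setting the Hessian property is not the dividing line, since one anchor suffices. The alternative between a potential and a cycle that extracts work is in the spirit of the theory of dissipative systems [11].

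In Section 2 we classify the geometries. In Section 3 we pass to the computational method. In Section 4 we construct the test problem for the softmax geometry.

## 2 The dynamics of the weights

Along a trajectory of (3) put $y=F(x)$ and $w=D(x)J(x)^T\lambda$. Then $\dot y=-M\lambda$, so that

$$\dot\lambda=\gamma G(\lambda)\dot y,\qquad\lambda^T\dot y=-\|w\|^2.\tag{4}$$

Since $\lambda-a\in\Sigma_0$ for $a\in\Sigma$, it follows that

$$\omega_a(\dot\lambda)=-\gamma\|w\|^2-\gamma\,a^T\dot y.\tag{5}$$

To construct problems we use the coordinates $z_i=(u_i-l_i)^{-1}\log\frac{x_i-l_i}{u_i-x_i}$, which map $\operatorname{int}B$ onto $\mathbf R^n$. In these coordinates the Jacobian matrix is $JD$, and the first equation of (3) reads $\dot z=-\sum_i\lambda_i\nabla_zF_i$. A smooth map given near a compact set of the $z$-space can be cut off, and it then defines a smooth problem on $B$. We therefore specify $F$ only near such a set.

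By a *path* we mean a smooth curve $c:[0,1]\to\Delta^\circ$ that is constant near its ends. Other curves are reparametrized to have this form. We put

$$Y(c)=\int_cg\,d\lambda\in\Sigma_0,\qquad W(c)=\int_c\lambda^Tg\,d\lambda\in\mathbf R.$$

Both quantities are additive under concatenation and change sign under reversal. Moreover $\int_c\omega_a=W(c)-a^TY(c)$, and $\int_c\omega_b=W(c)$.

**Lemma 1.** *Let $c$ be a path with $Y(c)=0$ and $W(c)<0$, and let $\gamma>0$. Then:*

*(a) there is a smooth problem with $n=1$ and a trajectory such that $F(x(t_1))<F(x(t_2))$ for some $t_1<t_2$;*

*(b) if $c$ is closed, there is a smooth problem with $n=2$ and a nonconstant periodic trajectory such that $x(t)\notin K_{F,B}$ for all $t$.*

*Proof.* For $\sigma>0$ define a curve $y(\theta)$ by

$$y'=\gamma^{-1}\big(g(c)c'-(c^Tg(c)c')\,e\big)-\sigma e .$$

Then $\gamma G(c)y'=c'$, $c^Ty'=-\sigma$, and $y(1)-y(0)=-(W(c)/\gamma+\sigma)e$.

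For (a), take $\sigma=-W(c)/(2\gamma)$ and $F(z)=y(z)$. Then $z=\sigma t$, $\lambda=c(\sigma t)$ solves (3), and $y(1)>y(0)$.

For (b), take $\sigma=-W(c)/\gamma$, so that $y$ is $1$-periodic. Use polar coordinates in the $z$-plane, with $\theta$ the arc length on the circle of radius $r_0=1/(2\pi)$. Near this circle put

$$F=y(\theta)-(r-r_0)(y'(\theta)+\sigma e).$$

On the circle $c^T\partial_rF=0$. Hence $r=r_0$, $\theta=\sigma t$, $\lambda=c(\sigma t)$ solves (3). Also $\partial_\theta F+\partial_rF=-\sigma e<0$ there, so no point of the circle is critical. ∎

The symmetry of $g$ gives $d\omega_a=(\lambda-a)^Td(g\,d\lambda)$. We also have $\omega_a-\omega_{a'}=(a'-a)^Tg\,d\lambda$. Hence every point is an anchor if and only if the vector-valued form $g\,d\lambda$ is exact, that is, if and only if $g$ is a Hessian metric (compare [1]).

**Theorem 1.** *Let $G$ be a geometry and $\gamma>0$. The following are equivalent:*

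*(a) every point of $\Sigma$ is an anchor;*

*(b) for every $\lambda^0\in\Delta^\circ$ there is a smooth $\Psi:\mathbf R^s\to\mathbf R$ such that, for every problem and every $x^0$, the trajectory from $(x^0,\lambda^0)$ satisfies $\lambda(t)=\nabla\Psi(F(x(t))-F(x^0))$; thus $x(t)$ is a trajectory of the scaled gradient system of the scalar function $\Psi(F(\cdot)-F(x^0))$;*

*(c) no trajectory of any problem has $F(x(t_1))<F(x(t_2))$ with $t_1<t_2$.*

*Proof.* Assume (a), and write $g\,d\lambda=dU$ with $U:\Delta^\circ\to\Sigma_0$. The derivative of $U$ is positive definite, so $U$ is an injective local diffeomorphism. For $v\in\Sigma_0$ the solutions of $\dot\lambda=G(\lambda)v$ exist for all times and satisfy $\frac d{dt}U(\lambda)=v$. Hence $U$ is onto.

The map $y\mapsto U^{-1}(U(\lambda^0)+\gamma Py)$ has the symmetric Jacobian matrix $\gamma G$, so it is a gradient $\nabla\Psi$. By (4), $U(\lambda(t))=U(\lambda^0)+\gamma P(y(t)-y(0))$. This proves (b). The function $\Psi$ so obtained is strictly increasing in each argument.

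Assume (b). By (4), $\Psi(y(t)-y(0))$ is nonincreasing. If $y(t_1)<y(t_2)$, this alone is not yet contradictory for an arbitrary $\Psi$, so we check that $\Psi$ is increasing. Given $y^1\in\mathbf R^s$, solve $c'=\gamma G(c)y^1$ on $[0,1]$ with $c(0)=\lambda^0$, and put $F(z)=zy^1-\phi(z)e$ with $\phi'=c^Ty^1+1$, $\phi(0)=0$. Then $z=t$, $\lambda=c(t)$ is a trajectory. Adding to $\phi'$ any positive constant only changes the speed of this trajectory. Hence $\nabla\Psi\in\Delta^\circ$ at $y^1-\tau e$ for all sufficiently large $\tau$, with a value independent of $\tau$, and the threshold for $\tau$ is locally uniform in $y^1$.

Thus $\nabla\Psi(y^1-\tau e)$ defines a smooth map $\Lambda:\mathbf R^s\to\Delta^\circ$, invariant under translation by $e$, with $\Lambda(0)=\lambda^0$. It is locally a gradient, so $\Lambda=\nabla\tilde\Psi$ for a function $\tilde\Psi$ that is strictly increasing in each argument. Subtracting from the objectives along a trajectory a rapidly increasing multiple of $e$ does not change the first equation of (4). The resulting curve of objective values is again realized by a problem with $n=1$, as in Lemma 1. Therefore $\lambda(t)=\Lambda(y(t)-y(0))$ along every trajectory, and $\tilde\Psi(y(t)-y(0))$ is nonincreasing. This proves (c).

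Finally, suppose that (a) fails. Some closed path, based at a point $\lambda^0$, then has $Y=\eta\ne0$. Follow it by the solution of $\dot\lambda=-G(\lambda)\eta$ for one unit of time. We obtain a path $c$ with $Y(c)=0$. Its end point $\lambda^1$ differs from $\lambda^0$, because $\eta^T\lambda$ strictly decreases along the added arc.

For $v\in\Sigma_0$ let $\alpha^j$, $j=0,1$, be the solution of $\dot\lambda=G(\lambda)v$ on $[0,1]$ starting at $\lambda^j$. The path made of $\alpha^0$ reversed, $c$ and $\alpha^1$ has $Y=0$ and

$$W=W(c)+\int_0^1(\alpha^1-\alpha^0)^Tv\,dt=W(c)+(\lambda^1-\lambda^0)^Tv+O(\|v\|^2).$$

This is nonzero for some $v$, and after a reversal we may assume it negative. Lemma 1(a) shows that (c) fails. ∎

When (c) fails, the method is not a gradient method for any nondecreasing $C^1$ function of the objectives, even one chosen for the given problem and starting point.

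We now turn to the question of convergence. The next lemma is an elementary case of the theorem that holonomy groups are Lie groups.

**Lemma 2.** *The pairs $(Y(c),W(c))$, where $c$ runs over the closed paths based at $b$, form a linear subspace of $\Sigma_0\times\mathbf R$.*

*Proof.* These pairs form an additive group $\mathcal H$. Let $L$ be its linear span, and put $\Phi_c(r)=(Y,W)(b+r(c-b))$ for $0\le r\le1$. Each $\Phi_c$ is a smooth curve in $\mathcal H$ starting at $0$. Hence the derivatives $\Phi_c'(r)$, $0<r<1$, span $L$.

Choose a basis of $L$ of the form $\Phi_{c_j}'(\bar r_j)$. The map $(r_j)\mapsto\sum_j\Phi_{c_j}(r_j)$ takes values in $\mathcal H$ and is a local diffeomorphism into $L$ near $(\bar r_j)$. So $\mathcal H$ is an open subgroup of $L$, and $\mathcal H=L$. ∎

**Theorem 2.** *Let $G$ be a geometry and $\gamma>0$. The following are equivalent:*

*(a) $G$ has an anchor;*

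*(b) for every problem, if $\lambda(t)$ stays in a compact subset of $\Delta^\circ$, then all limit points of $x(t)$ are critical;*

*(c) no problem has a nonconstant periodic trajectory.*

*If there is an anchor in $\Delta^\circ$, the conclusion of (b) holds for every trajectory.*

*Proof.* Let $\omega_a=dV$. By (5),

$$\frac d{dt}\Big(a^TF(x)+\frac1\gamma V(\lambda)\Big)=-\|w\|^2.\tag{6}$$

On a periodic trajectory this forces $w=0$, and then $\dot x=0$ and $\dot\lambda=0$. This proves (c).

If $V(\lambda(t))$ is bounded below, then $w$ is square integrable. It is also Lipschitz in $t$, so $w\to0$. Since $s_{F,B}(x)\le\|w\|$, assertion (b) follows. If $a\in\Delta^\circ$, then $V\ge V(a)$ everywhere, because $dV(\lambda-a)=(\lambda-a)^Tg(\lambda-a)\ge0$. This gives the last assertion.

Conversely, suppose that there is no anchor. We claim that $(0,-1)$ lies in the subspace of Lemma 2. Otherwise a functional $(Y,W)\mapsto W-a^TY$ vanishes on that subspace. We may take $a\in\Sigma$, since $Y\in\Sigma_0$. Then $\omega_a$ has zero integral over all closed paths, and $a$ is an anchor, a contradiction. By Lemma 1(b), both (b) and (c) fail. ∎

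For symmetric geometries we can make the cycles attracting. We need a family of problems on which the system is explicit.

**Lemma 3.** *Let $\ell,m>0$ and let $\psi(p,\theta)$ be a smooth function on $\Sigma_0\times\mathbf R/\ell\mathbf Z$. Put $r_0=\ell\sqrt m/(2\pi)$. Use coordinates $z=(p,r,\theta)$ in $\Sigma_0\times\mathbf R^2\cong\mathbf R^{s+1}$, where $r$ and $2\pi\theta/\ell$ are polar coordinates. For $p$ bounded and $r$ near $r_0$ let*

$$F=p+\big(\psi(p,\theta)+\tfrac12(r-r_0)^2\big)e.$$

*Then, with $\nu=b-\nabla_p\psi\in\Sigma$, system (3) becomes*

$$\dot p=\nu-\lambda,\qquad\dot\lambda=\gamma G(\lambda)\dot p,\qquad m\dot\theta=-(r_0/r)^2\psi_\theta,\qquad\dot r=r_0-r.\tag{7}$$

*Moreover $s_{F,B}\ge\ell|\psi_\theta|/(2\pi r)$.*

*Proof.* We have $\lambda^TF=\lambda^Tp+\psi+\frac12(r-r_0)^2$, and the gradient of $\lambda^Tp$ in $\Sigma_0$ is $\lambda-b$. This gives the equations for $p,\theta,r$. The equation for $\lambda$ follows from (4) and $Ge=0$. All the gradients $\nabla_zF_i$ have the same angular component $\ell\psi_\theta/(2\pi r)$, which gives the last assertion. ∎

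For $v,v'\in\Sigma_0$ put $\Omega_\lambda(v,v')=(\partial_vg)v'-(\partial_{v'}g)v\in\Sigma_0$. This is the exterior derivative of $g\,d\lambda$.

**Lemma 4.** *Let $G$ be symmetric and suppose that $b$ is not an anchor. There is a smooth $\ell$-periodic curve $\bar\lambda$ in $\Delta^\circ$, with $\bar\lambda(0)=b$, such that $Y(\bar\lambda)=0$, $W(\bar\lambda)<0$ and*

$$\int_0^\ell RH\,d\theta=\kappa_0I\quad\text{on }\Sigma_0,\qquad\kappa_0>0.$$

*Here $R(\theta)=\Omega_{\bar\lambda(\theta)}(\bar\lambda'(\theta),\cdot)$ and $H=R+R^T$.*

*Proof.* Since $\omega_b$ is not exact, some closed path $c$ based at $b$ has $W(c)<0$. Also $\Omega$ does not vanish identically.

By the symmetry of $g$, the trilinear form $v''^T\Omega_\lambda(v,v')$ has zero cyclic sum. If it were alternating, it would therefore vanish. Hence there are $\lambda,v,v'$ with $v'^T\Omega_\lambda(v,v')\ne0$.

Add to $c$ an excursion that passes through $\lambda$ with velocity $v$ and is then retraced. This does not change $W(c)$. Along the new path $\operatorname{tr}(RH)=\frac12\operatorname{tr}(H^2)$ is nonnegative and not identically zero.

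Let $\bar\lambda$ be the concatenation of the $\ell=s!$ paths $\Pi c$. Then $Y(\bar\lambda)=\sum_\Pi\Pi Y(c)=0$ and $W(\bar\lambda)=\ell W(c)<0$. The operator $\int RH\,d\theta$ commutes with all permutations, so it is a multiple of the identity on $\Sigma_0$. Its trace is positive. ∎

**Theorem 3.** *Let $G$ be a symmetric geometry. Exactly one of the following cases occurs.*

*(I) Every point is an anchor. On every problem all limit points of $x(t)$ are critical, and the method is a scalarization in the sense of Theorem 1.*

*(II) The only anchor is $b$. On every problem all limit points of $x(t)$ are critical, and the method is not a scalarization.*

*(III) There is no anchor. For every $\gamma>0$ and every box in $\mathbf R^{s+1}$ there is a polynomial $F$ for which (3) has an exponentially attracting cycle whose $x$-component avoids $K_{F,B}$. The cycle attracts the trajectories from $(x^0,b)$ for an open nonempty set of points $x^0$. These properties persist under $C^2$-small perturbations of $F$.*

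*Proof.* The form $\omega_a$ is affine in $a$, so the anchors form an affine subspace, which is invariant under permutations. If it is not empty, it contains $b$ by averaging. Its direction is then an invariant subspace of $\Sigma_0$, hence $\{0\}$ or $\Sigma_0$. Cases (I) and (II) now follow from Theorems 1 and 2.

Suppose that there is no anchor. Replacing $G$ by $\gamma G$, we may assume $\gamma=1$. Take $\bar\lambda$, $R$, $H$ from Lemma 4, and let $\bar p$ be a primitive of $g(\bar\lambda)\bar\lambda'$. It is periodic because $Y(\bar\lambda)=0$. For small $\kappa>0$ put

$$\bar\nu=\bar\lambda+\kappa^2\bar p',\qquad\sigma=-\frac1\ell\int_0^\ell(\bar\nu-b)^T\bar p'\,d\theta=-\frac{W(\bar\lambda)}\ell+O(\kappa^2)>0.$$

The equation $\psi_0'=-\sigma-(\bar\nu-b)^T\bar p'$ has a periodic solution. We apply Lemma 3 with $m=\sigma/\kappa^2$ and

$$\psi=\psi_0(\theta)-(\bar\nu-b)^T(p-\bar p)-\frac\kappa2(p-\bar p)^TH(p-\bar p).$$

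Then $\nu=\bar\nu+\kappa H(p-\bar p)$, and $\psi_\theta=-\sigma$ when $p=\bar p(\theta)$. Hence

$$r=r_0,\qquad\theta=\kappa^2t,\qquad p=\bar p(\theta),\qquad\lambda=\bar\lambda(\theta)$$

is a periodic solution of (7). It passes through $\lambda=b$ and contains no critical point.

We compute its Floquet multipliers. The equation for $r$ is autonomous and contracting, so we may set $r=r_0$. With $\theta$ as the independent variable, (7) reads

$$-\kappa^2(\psi_\theta/\sigma)\,\lambda'=G(\lambda)(\nu-\lambda),\qquad p'=g(\lambda)\lambda'.$$

On the cycle $\nu-\lambda=\kappa^2\bar p'$, and $\nabla_p\psi_\theta$ is bounded uniformly in $\kappa$. The variations $\delta\lambda,\delta p\in\Sigma_0$ therefore satisfy

$$\kappa^2\delta\lambda'=G(\kappa H\delta p-\delta\lambda)+O(\kappa^2)(\|\delta\lambda\|+\|\delta p\|),\qquad\delta p'=(\partial_{\delta\lambda}g)\bar\lambda'+g\,\delta\lambda'.$$

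Make the periodic change of variables $\eta=g\,\delta\lambda-\delta p$, $\chi=\delta\lambda+\kappa H\eta$. The second equation gives $\eta'=R\,\delta\lambda$, and we obtain

$$\eta'=R\chi-\kappa RH\eta,\qquad\kappa^2\chi'=-G\chi+O(\kappa)\|\chi\|+O(\kappa^2)\|\eta\|.\tag{8}$$

Along $\bar\lambda$ the matrix $G$ is uniformly positive definite on $\Sigma_0$. So, for some $c_1>0$ and $0\le\theta\le\ell$,

$$\|\chi(\theta)\|\le e^{-c_1\theta/\kappa^2}\|\chi(0)\|+O(\kappa^2)\max_{[0,\ell]}\|\eta\|.$$

Let $N=\|\eta(0)\|+\|\chi(0)\|$. Inserting this bound in the first equation of (8) gives $\max\|\eta-\eta(0)\|=O(\kappa)N$ and $\int_0^\ell\|\chi\|\,d\theta=O(\kappa^2)N$. By Lemma 4,

$$\eta(\ell)=(1-\kappa\kappa_0)\eta(0)+O(\kappa^2)N,\qquad\chi(\ell)=O(\kappa^2)N.$$

For small $\kappa$ the linearized return map is thus a strict contraction.

Such a cycle, together with any compact subset of its basin, persists under $C^1$-small perturbations of the vector field. Hence it persists under $C^2$-small perturbations of $F$. Polynomials are dense in $C^2(B)$, and the proof is complete. ∎

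For $s=2$ every form on $\Delta^\circ$ is closed, so only case (I) occurs. The following examples show that all three cases occur for $s\ge3$. We use the identity $v^TS^+v'=\sum_iv_iv_i'/\lambda_i$ for $v,v'\in\Sigma_0$, where $S^+$ is the pseudoinverse of $S$.

*Example 1.* For $G=S$ we have $g\,d\lambda=P\,d\log\lambda$, so we are in case (I). The classical integration of the replicator equation [7] gives $\lambda_i\propto\lambda_i^0e^{\gamma(y_i(t)-y_i(0))}$. The continuous form of Algorithm A is therefore the scaled gradient system of

$$\frac1\gamma\log\sum_i\lambda_i^0\exp\big(\gamma(F_i(x)-F_i(x^0))\big).$$

This is a smooth Tchebycheff scalarization [8] with reference point $F(x^0)$.

*Example 2.* Let $G=\rho(\lambda_1\cdots\lambda_s)S$, with $\rho$ smooth and positive on $[0,1]$. Put $V_0=-\frac1s\sum_i\log(s\lambda_i)\ge0$. Then $\omega_b=dV_0/\rho$ is exact, because $\rho$ is a function of $V_0$.

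The form $g\,d\lambda=\rho^{-1}P\,d\log\lambda$ is closed only if $d\rho\wedge v^Td\log\lambda=0$ for all $v\in\Sigma_0$. For $s\ge3$ this forces $d\rho=0$ on $\Delta^\circ$. Thus $G=(1+\lambda_1\cdots\lambda_s)S$ belongs to case (II).

*Example 3.* For $G=S^2$ use the coordinates $\xi=P\log\lambda$, in which $d\lambda=S\,d\xi$. With $Z_\pm=\sum_ie^{\pm\xi_i}$ we find

$$\omega_b=\sum_i\Big(1-\frac1{s\lambda_i}\Big)d\xi_i=\frac1s\,Z_+\,dZ_- .$$

When three of the $\xi_i$ are distinct, the vectors $e$, $(e^{\xi_i})$ and $(e^{-\xi_i})$ are independent, so $dZ_+\wedge dZ_-\ne0$. For $s\ge3$ the softmax geometry therefore belongs to case (III).

This conclusion extends to the continuous limit of FAMO given in [9]. There $z$ is unconstrained, the $F_i$ are logarithms of losses, the vector field is multiplied by a positive function of $F$ and $\lambda$, and a decay term $-\rho_0\xi$ is added. The positive factor only changes time. Replacing $F(z)$ by $F(Lz)$, and rescaling $z$ and $t$, turns $\rho_0$ into $\rho_0/L^2$. So for every $\rho_0\ge0$ and $s\ge3$ the attracting cycle survives when $L$ is large.

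## 3 The computational method

We consider the iteration

$$x^{k+1}=x^k-hD(x^k)^2J(x^k)^T\lambda^k,\qquad\lambda^{k+1}=\lambda^k-\mu\,G(\lambda^k)M(x^k)\lambda^k,\tag{9}$$

with $x^0\in\operatorname{int}B$ and $\lambda^0=b$. Algorithm A is the case $G=S$, $\mu=h^2$.

The convergence argument of [10] uses $\lambda^TF(x)$ as a descent function. For fixed $h$ this is not valid in general: adding a constant vector to $F$ leaves (9) unchanged, but alters the increments of $\lambda^TF$ arbitrarily whenever $\lambda$ moves. The function in (6) provides a replacement.

**Theorem 4.** *Let $G$ be as in Example 2, with $\rho\equiv1$ allowed. For every problem there is $h_0>0$ such that, for $0<h,\mu\le h_0$:*

*(a) the iterates remain in $\operatorname{int}B\times\Delta^\circ$ and*

$$\sum_{k\ge0}s_{F,B}(x^k)^2\le\frac2h\Big(b^TF(x^0)-\min_Bb^TF\Big),$$

*so all limit points of $\{x^k\}$ are critical;*

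*(b) if $\rho\equiv1$, then, uniformly in $k$ and $x^0$,*

$$\log\frac{\lambda_i^k}{\lambda_j^k}=\frac\mu h\Big[(F_i-F_j)(x^k)-(F_i-F_j)(x^0)\Big]+O\Big(\mu+\frac{\mu^2}h\Big).$$

*Proof.* Consider one step from $(x,\lambda)$ to $(x^+,\lambda^+)$, and put $v=-\mu M\lambda=O(\mu\|w\|)$. Each of $x_i-l_i$ and $u_i-x_i$ is multiplied by $1+O(h)$. Also $\lambda_i^+=\lambda_i(1+\rho(v_i-\lambda^Tv))$. So the iterates remain interior, and

$$F(x^+)-F(x)=\frac h\mu v+O(h^2\|w\|^2),\qquad\log\frac{\lambda_i^+}{\lambda_i}=\rho\,(v_i-\lambda^Tv)+O(\mu^2\|w\|^2).\tag{10}$$

Let $V=\Theta(V_0)$, where $\Theta(0)=0$ and $\Theta'(t)=1/\rho(s^{-s}e^{-st})$. Then $V\ge0=V(b)$, and $\Theta''$ is bounded on $[0,\infty)$. By (10),

$$V(\lambda^+)-V(\lambda)=(\lambda-b)^Tv+O(\mu^2\|w\|^2).$$

The increment of $b^TF+(h/\mu)V$ is therefore $-h\|w\|^2(1+O(h+\mu))\le-\frac h2\|w\|^2$. Summation gives (a), even with $\|w^k\|$ in place of $s_{F,B}(x^k)$. Summing (10) and using $\sum_k\|w^k\|^2=O(1/h)$ gives (b). ∎

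For Algorithm A, assertion (b) gives $\lambda^k=b+O(h)$ for all $k$. If the algorithm is run without its stopping test, every limit point thus satisfies $\|DJ^Tb\|=O(h)$. Whatever the starting point, it is nearly critical for the equally weighted sum of the objectives.

The negative results pass to (9) through the following lemma.

**Lemma 5.** *Fix $F$, $G$ and $\gamma$. Let $Q$ be a compact subset of a hypersurface transversal to the flow of (3). Suppose that a continuous return map sends $Q$ into its relative interior, along arcs that avoid $K_{F,B}$. Consider a compact set of starting points whose trajectories reach that relative interior without meeting $K_{F,B}$. Then, for $\mu=\gamma h$ and $h$ small enough, the sequences (9) from these points satisfy $\inf_ks_{F,B}(x^k)>0$.*

*Proof.* Let $C_1h$ bound the length of a step near $Q$. Suppose that an iterate is within $C_1h$ of a point of $Q$. By the error estimate for Euler's method, the following iterates stay within $C_2h$ of the arc from that point until just after its return.

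Two consecutive iterates then lie on opposite sides of the hypersurface near the end of the arc. For small $h$ the segment between them meets $Q$, because the image of $Q$ is compact in its relative interior. So again an iterate is within $C_1h$ of $Q$.

The same argument applies to the initial arc. By induction the sequence stays within $O(h)$ of a compact set that avoids $K_{F,B}$. ∎

In case (III) of Theorem 3, take for $Q$ a small ball in a section through the cycle, in a norm in which the return map contracts. The failure then also occurs for (9), for all small $h$ with $\mu=\gamma h$.

## 4 A test problem for the softmax weights

The problem of Theorem 3 depends on $\gamma$. For a fixed problem one might expect fast weights to follow the solution of (2), and so to restore convergence. For the softmax geometry this is false.

**Theorem 5.** *Let $s=3$, $G=S^2$, and let $B$ be any box in $\mathbf R^4$. There are a smooth $F$, an open nonempty set $\mathcal U\subset\operatorname{int}B$ and constants $\gamma_0,c_0>0$ such that, for every $\gamma\ge\gamma_0$:*

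*(a) every trajectory of (3) from $\mathcal U\times\{b\}$ satisfies $s_{F,B}(x(t))\ge c_0$ for all $t\ge0$;*

*(b) for $\mu=\gamma h$ and $h$ small enough, every sequence (9) from $\mathcal U$ satisfies $\inf_ks_{F,B}(x^k)>0$.*

The mechanism is an entry-exit phenomenon of the kind studied in [5]. While the third objective improves faster than the others, its weight falls almost to zero. The weight recovers only after that gain has been given back, at an exchange rate proportional to $\sqrt{\lambda_1\lambda_2}$. We make the gain at one rate and give it back at a less favourable one. We then repeat this for each objective in turn.

*Proof.* **Step 1: the problem.** Let

$$d=(-\tfrac12,-\tfrac12,1)^T,\quad\nu^1=(\tfrac12,\tfrac12,0)^T,\quad\nu^2=(\tfrac45,\tfrac15,0)^T,\quad\hat p=(0,1,-1)^T.$$

Let $\Pi(p_1,p_2,p_3)=(p_3,p_1,p_2)$, so that $\Pi\hat p=\hat p+2d$. Choose a smooth curve $\bar\nu:[0,5]\to\Delta$, constant near the integers and moving along segments, and a step function $\bar p$, as follows.

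| stage | $\theta$ | $\bar\nu$ | $\bar p$ |
|---|---|---|---|
| 1 | $[0,1]$ | from $b$ to $\nu^1$ | $\hat p$ |
| 2 | $[1,2]$ | $\nu^1$ | $0$ |
| 3 | $[2,3]$ | from $\nu^1$ to $\nu^2$ | $\hat p-8d$ |
| 4 | $[3,4]$ | $\nu^2$ | $0$ |
| 5 | $[4,5]$ | from $\nu^2$ to $b$ | $\hat p+2d$ |

Since $(\nu^2-\nu^1)^Td=0$, we have $\int_0^5\bar\nu'^T\bar p\,d\theta=2(b-\nu^2)^Td=1$. Hence a primitive $\psi_0$ of the smooth function $\bar\nu'^T\bar p-\frac15$ satisfies $\psi_0(0)=\psi_0(5)$.

Take smooth functions $f,j\ge0$, supported in $(1,2)$ and $(3,4)$ respectively, with $\int f=\log5$ and $\int j=12$. For $0\le\theta\le5$ and small $\varepsilon>0$ put

$$\psi=\psi_0-(\bar\nu-b+\varepsilon jd)^Tp-\tfrac34\varepsilon f\,(p_3-1)^2.$$

Near $\theta=0$ and $\theta=5$ this function equals $\psi_0$, which has slope $-\frac15$ there. The rule $\psi(\Pi p,\theta+5)=\psi(p,\theta)$ thus extends it to a smooth function of period $\ell=15$.

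We apply Lemma 3 with $m=1/(5\varepsilon)$. The resulting problem does not depend on $\gamma$. For $0\le\theta\le5$, $\|p\|\le20$ and $|r/r_0-1|\le\varepsilon$ we have

$$\nu=\bar\nu+\varepsilon\big(j+f(p_3-1)\big)d,\qquad\dot\theta=\varepsilon\big(1+5\bar\nu'^T(p-\bar p)+O(\varepsilon)\big).\tag{11}$$

Let $Q$ be the set defined by

$$\theta=0,\quad|p_1-\hat p_1|\le2\delta,\quad|p_2-\hat p_2|\le\delta,\quad\|\lambda-b\|\le\tfrac1{100},\quad|r/r_0-1|\le\varepsilon.$$

We shall choose $\delta$ small, then $\varepsilon$ small, then $\gamma$ large. We show that every trajectory from $Q$ reaches $\theta=5$ in the relative interior of the image of $Q$ under the symmetry $(p,\lambda,\theta)\mapsto(\Pi p,\Pi\lambda,\theta+5)$.

Let $t_*$ be the first time at which $\theta=5$ or one of the following inequalities fails:

$$\varepsilon/2<\dot\theta<2\varepsilon,\qquad\|p\|<20,\qquad\min(\lambda_1,\lambda_2)>\tfrac1{10}.\tag{12}$$

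Then $t_*\le10/\varepsilon$. All the estimates below are on $[0,t_*]$ and are uniform over $Q$. The constants in $O(\cdot)$ do not depend on $\delta,\varepsilon,\gamma$. The symbol $o(1)$ refers to $\gamma\to\infty$ with $\varepsilon$ fixed. For two functions of time, $\approx$ means that their difference has $L^1$ norm $o(1)$.

**Step 2: the fast weights.** By (11), $\dot\nu=O(\varepsilon)$. Put $\beta=S(\lambda)\dot p$, so that $\beta_i=\lambda_i(\dot p_i-\lambda^T\dot p)$ and $\dot\lambda=\gamma S\beta$. Since $\dot p=\nu-\lambda$,

$$\frac d{dt}\tfrac12\|\dot p\|^2=\dot p^T\dot\nu-\gamma\|\beta\|^2.\tag{13}$$

Integration gives $\int\|\beta\|^2dt=O(1/\gamma)$, hence $\beta\approx0$.

As $\lambda_1,\lambda_2\ge\frac1{10}$, we get $\dot p_1-\dot p_2=\beta_1/\lambda_1-\beta_2/\lambda_2\approx0$. Therefore $\dot p\approx\dot p_3d$ and $\dot p_3-\lambda^T\dot p\approx\frac32(1-\lambda_3)\dot p_3$. Now $\beta_3\approx0$ and $1-\lambda_3\ge\frac15$ yield

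$$\dot p\approx\dot p_3\,d,\qquad\lambda_3\dot p_3\approx0.\tag{14}$$

Define

$$q=\frac4{9\gamma}\frac{\sqrt{\lambda_1\lambda_2}}{\lambda_3}>0,\qquad k=\tfrac12\sqrt{1-(\bar\nu_1-\bar\nu_2)^2}\in[\tfrac25,\tfrac12].$$

Since $\sum_i\beta_i=0$, we have $\frac d{dt}\log q=\gamma\big(\frac12(\beta_1+\beta_2)-\beta_3\big)=-\frac32\gamma\beta_3$. Thus

$$\dot q=-\tfrac23\sqrt{\lambda_1\lambda_2}\,(\dot p_3-\lambda^T\dot p).$$

The identity $4\lambda_1\lambda_2=(1-\lambda_3)^2-(\lambda_1-\lambda_2)^2$ gives $\sqrt{\lambda_1\lambda_2}=k+O(\lambda_3+|\dot p_1-\dot p_2|)$. By (14),

$$\dot q\approx-k\,\dot p_3.\tag{15}$$

From $\dot p_3=\nu_3-\lambda_3$ and (14) we obtain two rules.

(i) Where $\nu_3\le0$, we have $\lambda_3^2\le\lambda_3|\dot p_3|$. Hence $\dot p_3\approx\nu_3$.

(ii) Where $\nu_3\ge0$, we have $\dot p_3\le\nu_3$, and the square of the negative part of $\dot p_3$ is at most $\lambda_3|\dot p_3|$. Hence $\dot p_3\approx|\dot p_3|$. By (15), the sum $q+\int k|\dot p_3|\,dt$ is constant up to $o(1)$ on such an interval. In particular, once $q=o(1)$, it remains so and $\dot p\approx0$.

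**Step 3: the five stages.** Put $\alpha=1-p_3(0)$, so that $|\alpha-2|\le3\delta$. We follow the stages as far as they are reached before $t_*$.

*Stage 1.* Here $\nu_3\ge0$ and $q(0)=o(1)$. By (ii), $q=o(1)$ and $\dot p\approx0$.

*Stage 2.* Here $\nu_3=\varepsilon f(p_3-1)$. As long as $p_3<1$, we have $\nu_3\le0$ and $p_3$ decreases, so $p_3<1$ throughout. By (i), $\dot p_3\approx\varepsilon f(p_3-1)$. Also $\dot\theta=\varepsilon(1+O(\varepsilon))$ and $k=\frac12$. At the end of the stage, by (15),

$$p_3=1-5\alpha+O(\varepsilon)+o(1),\qquad q=2\alpha+O(\varepsilon)+o(1).$$

*Stage 3.* Here $\nu_3=0$, so $\dot p\approx0$ and $\dot q\approx0$.

*Stage 4.* Here $\nu_3=\varepsilon j\ge0$ and $k=\frac25$. By (15), throughout the stage

$$p_3=1-\tfrac52q+O(\varepsilon)+o(1).\tag{16}$$

Since $q>0$, the coordinate $p_3$ rises by less than $11$.

Suppose that $q>\gamma^{-1/2}$ during the whole stage. Then $\lambda_3\le\gamma^{-1/2}$, so $\dot p_3\approx\varepsilon j$. The coordinate $p_3$ would rise by $12+O(\varepsilon)+o(1)$, which is impossible. So $q\le\gamma^{-1/2}$ at some time. By (ii) and (16), the stage ends with $q=o(1)$ and $p_3=1+O(\varepsilon)+o(1)$.

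*Stage 5.* Here $\nu_3\ge0$, and (ii) gives $\dot p\approx0$.

**Step 4: the return.** We check that (12) cannot fail. By (14),

$$p=p(0)+(p_3-p_3(0))d+o(1).$$

So $p$ stays within $O(\delta+\varepsilon)+o(1)$ of the segment from $\hat p-8d=(4,5,-9)^T$ to $\hat p+2d$, and $\|p\|<20$. In stages 1, 3 and 5 we have $p-\bar p=O(\delta+\varepsilon)+o(1)$. By (11), the bounds on $\dot\theta$ hold strictly.

In stages 2 and 4 we have $\nu_3=O(\varepsilon)$, and in the other stages $\dot p\approx0$. Rules (i) and (ii) therefore give

$$\int_{t-1}^t\|\dot p\|=O(\varepsilon)+o(1)\qquad\text{for }1\le t\le t_*.$$

By (13), $\|\dot p\|$ increases at a rate at most $O(\varepsilon)$. Hence $\|\nu-\lambda\|=O(\varepsilon)+o(1)$ for $t\ge1$, and $\|\nu-\lambda\|\le\frac1{100}+O(\varepsilon)$ for $t\le1$. Since $\nu_1,\nu_2\ge\frac15-O(\varepsilon)$, the last inequality in (12) also holds strictly.

Thus $\theta(t_*)=5$. At that time $\|\lambda-b\|<\frac1{100}$ and $|r/r_0-1|<\varepsilon$. Writing $\zeta=p(0)-\hat p$, we have

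$$p(t_*)-\Pi\hat p=\zeta-\zeta_3d+O(\varepsilon)+o(1),\qquad\zeta-\zeta_3d=\tfrac12(\zeta_1-\zeta_2,\ \zeta_2-\zeta_1,\ 0)^T.$$

Up to $O(\varepsilon)+o(1)$, the first coordinate of $\Pi^{-1}p(t_*)-\hat p$ is therefore at most $\frac32\delta$ in absolute value, and the second is zero. This proves the claim of Step 1.

By symmetry the argument repeats indefinitely, and $\dot\theta>\varepsilon/2$ for all times. Equation (7) gives $|\psi_\theta|\ge\frac1{10}(1-\varepsilon)^2$. Lemma 3 then gives a lower bound for $s_{F,B}$ that does not depend on $\gamma$.

Finally, let $\mathcal U$ be a small neighbourhood of a point with $p=\hat p$, $r=r_0$ and $\theta$ slightly negative. There $\nu=b$. A trajectory from $\mathcal U\times\{b\}$ keeps $p$ and $\lambda$ fixed until it enters the relative interior of $Q$. This proves (a), and Lemma 5 gives (b). ∎

On this same problem the exact steepest descent trajectories of [10] have only critical limit points. So do the trajectories of every geometry in cases (I) and (II), for every $\gamma$.

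We conclude by noting the scope of these results. The positive statements concern criticality of the limit points in the sense of (2), not convergence of the whole trajectory. The counterexamples use nonconvex objectives. We do not know whether the softmax geometry can fail on a box when all the objectives are convex.
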